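# On Exact Learning of Read-Once DNF from Random Walk: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In the uniform random walk Online model, a learner predicts the values of an unknown boolean function along a random walk on $\{0,1\}^n$ and is charged for each mistake. Bentov's thesis shows that read-once DNF formulas are exactly learnable in this model. We give a short, self-contained proof of this theorem, with no separate treatment of the monotone case. The mixing-time analysis is replaced by a comparison of the expected numbers of visits to two sets. From any starting point, the learner makes $\mathcal{O}(n^4\log\frac{2}{\delta})$ mistakes with probability at least $1-\delta$.

## 1 Introduction and Overview

### 1.1 Introduction

When consecutive examples differ in one bit, a change of label tells the learner which variable caused it. For a read-once DNF formula it also shows that the term containing this variable is true at the positive example, so the learner can discard candidate literals for that term.

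Exact learning needs more than this. Some terms may stay hidden for exponentially many trials, and the learner must make only polynomially many mistakes while it waits for them. Our purpose is to bound these mistakes by a simple argument.

### 1.2 Previous Results

The Online model is due to Littlestone [L88]. Bartlett, Fischer and Höffgen [BFH02] studied its random walk versions, and gave algorithms for boolean threshold functions, 2-term ring-sum expansions and 2-term DNF. Bshouty, Mossel, O'Donnell and Servedio [BMOS05] learn general DNF from a random walk, but only approximately, which does not bound the mistakes on an infinite walk.

Exact learnability of read-once DNF in the uniform random walk Online model (URWOnline) is the central result of Bentov's thesis [B09, Chapter 5]; see also his earlier paper with Bshouty [BB06]. We know of no later simplification. The proof in the thesis has four parts:

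1. An algorithm for monotone formulas is examined in eight cases.
2. Informative and noninformative assignments are counted by explicit products, and their ratio is bounded by an analytic optimization.
3. A total variation estimate is applied to chains of mistakes that lie a mixing time apart. This gives $\mathcal{O}(n^5\log^2 n\log\frac n\delta)$ mistakes for monotone formulas.
4. The algorithm and the count are amended to allow negations.

### 1.3 Our Results

**Theorem 1.** There is a deterministic URWOnline algorithm, running in $\mathcal{O}(n^2)$ time per trial, with the following property. For every read-once DNF formula $f$ on $n$ variables, every starting point and every $0<\delta<1$, with probability at least $1-\delta$ it makes at most
$$56\,n^2(n+1)^2\left\lceil \log_2\tfrac1\delta\right\rceil$$
mistakes on the entire infinite walk. Its hypothesis changes only after mistakes, and with probability 1 its final hypothesis is equivalent to $f$.

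The proof runs as follows. Between two deletions of candidate literals, every second mistake falls in a fixed set $A$. This set is at most twice as large as a set $B$, from each point of which two suitable steps force a deletion. The walk therefore visits $B$ only $\mathcal{O}(n^2)$ times in expectation before the next deletion. Expected numbers of visits are proportional to size, up to an additive $\mathcal{O}(n^2)$, so the same bound holds for $A$.

Several ideas are taken from [B09]: one candidate term per variable, the inference of signs from label changes, a bit that alternates on mistakes, the split into discovered and undiscovered terms, and the use of one or two flips from a point that satisfies exactly one term. Deleting falsified literals goes back to Valiant [V84].

The savings are in three places. A single deletion rule and a single square of the cube (Lemmas 1 and 2) replace parts 1 and 4. A union bound (Lemma 3) replaces part 2. The comparison of visits (Lemma 4) replaces part 3, and it applies however small $A$ and $B$ are. Lemma 4 is an instance of the known Wald identity for Markov chains (cf. [FL98], [AF02, Section 2.2]). We prove it in full by a standard coupling on the cube (cf. [A83]).

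### 1.4 Outline of the Paper

Section 2 fixes the notation and the model. Section 3 gives the algorithm and proves Theorem 1, using no result from the works cited above. Section 4 mentions a question that the argument leaves open.

## 2 Definitions and Models

**The cube.** Let $X_n=\{0,1\}^n$, and let $\mu$ be the uniform measure on $X_n$. We write $e_1,\ldots,e_n$ for the unit vectors and $e_0$ for the zero vector. An *edge* is a pair $\{z,z\oplus e_i\}$ with $i\ge1$.

**Terms.** A *term* is a conjunction of literals, and we identify it with its set of literals. A term that contains both $x_k$ and $\bar x_k$ is identically 0.

**Read-once DNF formulas.** These are disjunctions of terms on pairwise disjoint sets of variables. We may assume that each term of the target $f$ is satisfiable. We also assume that each term is nonempty, since otherwise $f\equiv1$ and the algorithm below learns it with one mistake.

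**The URWOnline model.** The first example $x^{(1)}\in X_n$ is arbitrary. Each later example is obtained from its predecessor by adding, modulo 2, a *move* drawn independently and uniformly from $\{e_0,e_1,\ldots,e_n\}$. At trial $t$ the learner sees $x^{(t)}$, predicts $f(x^{(t)})$, and is told whether it made a mistake. In particular it knows $f(x^{(t)})$ at the next trial.

## 3 Learning Read-Once DNF

The algorithm in Figure 1 keeps terms $T_1,\ldots,T_n$ and a bit $b$. Its hypothesis is
$$h=b\vee T_1\vee\cdots\vee T_n .$$

> **Prune$(z,i)$:** Delete from $T_i$ all literals that are false at $z$. Delete from every $T_k$ the literal of $x_i$ that is false at $z$.
>
> **RO-DNF-L:**
>
> 1. Set $b\leftarrow0$, and $T_k\leftarrow\{x_1,\bar x_1,\ldots,x_n,\bar x_n\}$ for every $k$.
> 2. At trial $t$: if $t>1$ and $x^{(t)}=x^{(t-1)}\oplus e_i$ with $i\geq1$, let $z=x^{(t-1)}$ when $f(x^{(t-1)})=1$, and $z=x^{(t)}$ when $f(x^{(t-1)})=0$.
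>
>    (a) If $z$ is defined at this trial and Prune$(z,i)$ would delete something, predict $f(x^{(t-1)})$. On a mistake, run Prune$(z,i)$.
>
>    (b) Otherwise predict $h(x^{(t)})$. On a mistake, set $b\leftarrow1-b$.

*Figure 1: The RO-DNF-L algorithm*

**Definition 1.** An edge $\{z,z\oplus e_i\}$ with $f(z)=1$ and $f(z\oplus e_i)=0$ is *informative* if Prune$(z,i)$ would delete something from the current terms.

Thus the algorithm errs in step 2(a), and runs Prune, exactly when the walk crosses an informative edge in either direction.

### 3.1 Correctness of RO-DNF-L

**Lemma 1.** At all times, if $x_k$ occurs in a term $T$ of $f$ then $T\subseteq T_k$, and if $x_k$ does not occur in $f$ then $x_k,\bar x_k\in T_k$. In particular each $T_k$ is nonempty and implies $f$.

*Proof.* This holds initially. When Prune$(z,i)$ is run, we have $f(z)=1$ and $f(z\oplus e_i)=0$, so $x_i$ occurs in a term $T$ of $f$ that is true at $z$. Hence $T_i$ loses no literal of $T$. For $k\ne i$, the only literal that $T_k$ can lose is the literal of $x_i$ opposite to the one in $T$. That literal does not occur in $f$, and it is neither $x_k$ nor $\bar x_k$. □

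Fix the current terms $T_1,\ldots,T_n$. Write $f=f_1\vee f_2$, where $f_1$ consists of the terms of $f$ that equal some $T_k$, and $f_2$ consists of the rest. An empty disjunction is 0. Define
$$\begin{aligned}
A_c&=\{x : f_1(x)=0,\ f_2(x)=c\}\qquad (c=0,1),\\
B&=\{x : x \text{ satisfies a term of } f_2 \text{ and no other term of } f\}.
\end{aligned}$$

**Lemma 2.** From every $z\in B$ there is a path of length at most two whose last edge is informative.

*Proof.* Let $T$ be the term that $z$ satisfies, and let $x_i$ occur in $T$. As $f$ is read-once, $f(z\oplus e_i)=0$. Since $T\subseteq T_i$ and $T\neq T_i$, there is a literal $\ell\in T_i\setminus T$, say of the variable $x_j$. If $\ell$ is false at $z$, then $\{z,z\oplus e_i\}$ is informative.

Suppose that $\ell$ is true at $z$. Then $x_j$ does not occur in $T$, because $\ell\notin T$ and $\bar\ell$ is false at $z$. So $f(z\oplus e_j)=1$, and $\ell$ is false both at $z\oplus e_j$ and at $w=z\oplus e_i\oplus e_j$.

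- If $f(w)=0$, take the path $z,\ z\oplus e_j,\ w$. Prune$(z\oplus e_j,i)$ would delete $\ell$ from $T_i$.
- If $f(w)=1$, take the path $z,\ z\oplus e_i,\ w$. Prune$(w,j)$ would delete $\ell$ from every term that contains it, including $T_i$. □

**Lemma 3.** $\min(\mu(A_0),\mu(A_1))\le2\mu(B)$.

*Proof.* Let $r=\mu(f_1=0)$ and $p=\mu(f_2=1)$. The terms of $f$ are independent under $\mu$, so $\mu(A_0)=r(1-p)$ and $\mu(A_1)=rp$. For the same reason, a term $T$ is the only true term of $f$ with probability at least $\mu(T=1)\,\mu(f=0)$. Summing over the terms of $f_2$ and using the union bound,
$$\mu(B)\ \ge\ p\cdot\mu(f=0)\ =\ rp(1-p)\ \ge\ \tfrac12\,r\min(p,1-p).\qquad\square$$

The next lemma concerns only the walk. Let $y_0,y_1,\ldots$ be the uniform random walk from any fixed point. Given a stopping time $\tau$ and a set $S\subseteq X_n$, let $V_S$ be the number of times $0\le s<\tau$ with $y_s\in S$.

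**Lemma 4.** If $\tau$ is bounded, then $\big|\mathrm{Ex}[V_S]-\mu(S)\,\mathrm{Ex}[\tau]\big|\le n(n+1)$.

*Proof.* Let $v_N(x)$ be the expected number of visits to $S$ at times $0,\ldots,N-1$ by the walk from $x$. Let a second walk start at $x\oplus e_i$ and copy the moves of the first, with one exception: the first time the move is $e_0$ or $e_i$, it takes the other of these two. Its moves are still independent and uniform, and from that step on the two walks coincide. The expected wait for that step is $\frac{n+1}2$, so $|v_N(x)-v_N(x\oplus e_i)|\le\frac{n+1}2$.

Any two points are at most $n$ edges apart, and the average of $v_N$ is $N\mu(S)$ because $\mu$ is stationary. Therefore
$$|v_N(x)-N\mu(S)|\le\tfrac12n(n+1)\qquad\text{for all } x \text{ and } N. \tag{1}$$
If $\tau\le N$, then counting the visits before time $N$ and subtracting those from time $\tau$ on gives, by the Markov property,
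$$\mathrm{Ex}[V_S]=v_N(y_0)-\mathrm{Ex}[v_{N-\tau}(y_\tau)].$$
Apply (1) to both terms. □

**Lemma 5.** Condition on the history up to the end of any trial. The expected number of further mistakes, up to and including the next call of Prune (or forever, if there is none), is at most $14(n+1)^2$.

*Proof.* Let $y_0$ be the example of that trial, and $y_1,y_2,\ldots$ the later ones. Define $A_0,A_1,B$ and the informative edges by the current terms. Let $\tau\le\infty$ be the first $s\geq 1$ for which $\{y_{s-1},y_s\}$ is informative. The terms do not change before time $\tau$.

A mistake at a time $1\le s<\tau$ is made in step 2(b). Every $T_k$ is then false at $y_s$, since otherwise $h(y_s)=f(y_s)=1$ by Lemma 1. So $f_1(y_s)=0$ and the prediction is $b$, which means that $y_s\in A_{1-b}$. Each such mistake flips $b$, so these mistakes alternate between $A_0$ and $A_1$. Let $A$ be the smaller of these two sets. Including the mistake at time $\tau$, there are at most $2V_A+2$ mistakes.

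If $s<\tau$ and $y_s\in B$, the walk continues along the path of Lemma 2 with conditional probability at least $(n+1)^{-2}$, and then $\tau\le s+2$. Hence
$$\mathrm{Ex}[V_B]=\sum_{s\ge0}\Pr(s<\tau,\ y_s\in B)\le(n+1)^2\sum_{s\ge0}\Pr(s<\tau\le s+2)\le2(n+1)^2 .$$

By Lemma 3, $\mu(A)\le2\mu(B)$. Apply Lemma 4 to $A$ and to $B$ with the stopping time $\min(\tau,N)$, and let $N\to\infty$. By monotone convergence,
$$\mathrm{Ex}[V_A]\ \le\ 2\,\mathrm{Ex}[V_B]+3n(n+1)\ \le\ 7(n+1)^2-1 .$$
Thus $\mathrm{Ex}[2V_A+2]\le14(n+1)^2$. □

### 3.2 The Analysis for $\delta$

*Proof of Theorem 1.* A trial takes $\mathcal{O}(n^2)$ time, and $h$ changes only after a mistake.

The terms start with $2n^2$ literals in total and never become empty. Each call of Prune deletes a literal, so there are fewer than $2n^2$ calls. They cut the run after any given trial into at most $2n^2$ stretches, and Lemma 5 applies at the start of each. So, given the history up to the end of any trial, the expected number of all later mistakes is at most
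$$M=28\,n^2(n+1)^2 .$$

Let $Y$ be the total number of mistakes. For $m\ge1$, Markov's inequality applied after the $m^{th}$ mistake gives $\Pr(Y\ge m+2M)\le\frac12\Pr(Y\ge m)$. By induction,
$$\Pr(Y>2Mk)\le2^{-k},$$
and $k=\lceil\log_2\frac1\delta\rceil$ gives the stated bound.

In particular, with probability 1 there are finitely many mistakes, so there is a final hypothesis $h$. Also with probability 1, the walk makes the move $e_0$ infinitely often at every point $x\in X_n$. At those trials the prediction is $h(x)$, and from some trial on it is always correct. Therefore $h\equiv f$. □

## 4 Open Questions

Bentov [B09, Chapter 7] conjectures that read-twice DNF formulas are URWOnline learnable. The argument above does not settle this. Lemmas 1 and 2 need each variable to lie in at most one term, and Lemma 3 needs the terms to be independent. Lemma 4 makes no reference to the target, and could be used unchanged.
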